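# Optimal Regret Bounds for Shampoo and Shampoo²

Claude

*Autonomous unpublished manuscript*

## Abstract

The best known regret bounds for two-sided SHAMPOO$^{4p}$, $p\in(0,\frac12]$, depend on the diameter of the trajectory and exceed the minimax rate by a power of the dimension. For SHAMPOO² they lose a further factor $\sqrt{\log T}$. We remove all three losses by anchoring the update at the origin and, for the logarithm, damping the preconditioners in proportion to their trace. For SHAMPOO, the new bound improves both terms of the bound of Kim and Oh [2026], is exact for every pair of spectra, and can be polynomially smaller than both ONE-SIDED SHAMPOO bounds. We also prove that the update has to change. On $n\times n$ matrices, the best regret that any step-size rule can give the usual update is $\Theta(n^{5/8}\sqrt T)$ for SHAMPOO and $\Theta(n^{3/4}\sqrt{T\log T})$ for SHAMPOO². The modified updates attain the optimal $\Theta(\sqrt{nT})$.

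## 1 Introduction

SHAMPOO [Gupta et al., 2018] preconditions a matrix gradient on both sides by inverse fourth roots of its row and column second moments. Implementations often use inverse square roots instead, which gives SHAMPOO², and borrow the step size from another optimizer by *grafting* [Agarwal et al., 2020]. We write SHAMPOO$^{4p}$ for the method with exponent $p$.

Kim and Oh [2026] proved rank-free regret bounds for this whole family. Three gaps remain. First, the bounds involve the largest distance from an iterate to the comparator, which is not known before the run. Second, they multiply the largest eigenvalue of one preconditioner by the trace of the other, and the resulting SHAMPOO bound is always larger than that of ONE-SIDED SHAMPOO. Third, the SHAMPOO² bound contains a logarithm. Kim and Oh ask whether their spectral terms are optimal and whether the logarithm can be removed.

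We show that no choice of step sizes improves their worst-case rates, and that two changes to the update close all three gaps.

**Table 1:** Regret bounds, omitting additive terms in $\epsilon$. The spectral quantities are defined in Sections 3–5 and satisfy $N_p\le S_p/2$ and $W_p\le C_p$. Here $D$ bounds the operator norm of the comparator, $D_{\rm op}$ bounds its distance to all iterates, $k=\min(m,n)$, and $s_T=\sum_t\|G_t\|_F^2$. The last column is the order for $n\times n$ matrices, unit radius and $\|G_t\|_F\le1$, with $\Lambda=1/(1-2p)$ for $p<\frac12$ and $\Lambda=\log T$ for $p=\frac12$.

| Algorithm | Regret bound | Worst case |
|---|---|---|
| ONE-SIDED SHAMPOO [Xie et al., 2025] | $\sqrt2D_{\rm op}\operatorname{tr}(L_T^{1/2})$ | $\sqrt{nT}$ |
| SHAMPOO, best $\eta$ [Kim and Oh, 2026] | $D_{\rm op}\sqrt{S_{1/4}C_{1/4}}$ | $n^{5/8}\sqrt T$ |
| SHAMPOO$^{4p}$ [Kim and Oh, 2026] | $\sqrt6D_{\rm op}\sqrt{S_pC_p}$ | $n^{(1+p)/2}\sqrt{T\Lambda}$ |
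| SHAMPOO$^{4p}$, any step sizes [This paper] | lower bound | $n^{(1+p)/2}\sqrt{T\Lambda}$ |
| Anchored SHAMPOO, best $\eta$ [This paper] | $D\sqrt{N_{1/4}W_{1/4}}$ | $\sqrt{nT}$ |
| Anchored SHAMPOO$^{4p}$, $p<\frac12$ [This paper] | $2D\sqrt{N_pW_p}$ | $\sqrt{nT\Lambda}$ |
| Anchored, damped SHAMPOO² [This paper] | $4D\sqrt{s_T\min\{4k,3W_{1/2}\}}$ | $\sqrt{nT}$ |

### 1.1 Main Contributions

- **Exact regret bound for anchored SHAMPOO.** Theorem 3 has no trajectory diameter and improves both spectral terms. Its constants cannot be lowered for any pair of spectra.
- **Logarithm-free bound for SHAMPOO².** With trace damping, every exponent $p\in(0,\frac12]$ attains the minimax rate for every matrix shape (Theorem 8).
- **Lower bound for every step-size rule.** For the usual update, the rates of Kim and Oh are optimal in $n$, $T$ and $p$ simultaneously. This covers grafting and all other adaptive rules (Theorem 10).
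- **A two-sided potential lemma.** Lemma 7 controls the gradient term by water-filling the two spectra. It avoids the Cauchy–Schwarz step of earlier proofs.
- **Comparison to one-sided methods.** Our bound equals the better one-sided bound on flat spectra, and can be smaller than both by a factor of order $n^{1/5}$ (Proposition 6).

## 2 Related work

### 2.1 Shampoo

The bound of Gupta et al. [2018] depends on the gradient rank and a Frobenius diameter. Kim and Oh [2026, Theorem 6] and Jiang et al. [2026, Theorem C.1] give rank-free operator-norm bounds of the same order as each other. Smaller bounds are known for ONE-SIDED SHAMPOO [Xie et al., 2025, An et al., 2025] and its projection-free versions [Jiang et al., 2026, Kovalev, 2026]. The closest algorithm to our Algorithm 1 is the sketched dual-averaging SHAMPOO of Yang et al. [2026], whose guarantee retains the rank factor and the Frobenius norm.

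### 2.2 Shampoo²

Morwani et al. [2025] motivate the exponent $\frac12$ through Kronecker approximation, and Kim and Oh [2026] prove sublinear regret for it. Tying the damping to the size of the factors is established practice [Martens and Grosse, 2015, Anil et al., 2021], and Nam and Ahn [2026] adapt it to control stale preconditioners. Here it changes the regret rate.

### 2.3 Other adaptive gradient methods

Mirror descent with a growing regularizer can have linear regret on unbounded domains [Orabona and Pál, 2018]. Dual averaging avoids this [Nesterov, 2009, Duchi et al., 2011], as do stabilized and centered mirror descent [Fang et al., 2020, Jacobsen and Cutkosky, 2022]. Our anchoring is this known device, arranged to allow a non-monotone scaling factor. That factor combines the self-tuning of Streeter and McMahan [2010] with the balancing idea of Kim and Oh. Cutkosky [2020] obtains comparator-dependent bounds for general increasing norms, with logarithmic factors. Our lower bound borrows the use of gradients orthogonal to the current state from Abernethy et al. [2008].

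## 3 Preliminaries

### 3.1 Online convex optimization

Let $\mathcal X\subseteq\mathbb R^{m\times n}$ be closed and convex, with $X_1=0\in\mathcal X$. In round $t$ the learner plays $X_t\in\mathcal X$ and observes a subgradient $G_t$ of a convex loss $f_t$ at $X_t$. Its regret against $X^*\in\mathcal X$ is
$$\mathcal R_T=\sum_{t=1}^T\big(f_t(X_t)-f_t(X^*)\big)\le\sum_{t=1}^T\langle G_t,X_t-X^*\rangle .$$

**Notation.** Let $k=\min(m,n)$ and
$$L_t^0=\sum_{j\le t}G_jG_j^\top,\qquad R_t^0=\sum_{j\le t}G_j^\top G_j,\qquad s_t=\sum_{j\le t}\|G_j\|_F^2 .$$
For $\epsilon>0$, put $L_t=L_t^0+\epsilon I$ and $R_t=R_t^0+\epsilon I$. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order. Finally, $D_{\rm op}=\max_{t\le T}\|X_t-X^*\|_{\rm op}$, which is at least $\|X^*\|_{\rm op}$.

### 3.2 Adaptive gradient methods

Let $(A_t)_{t\ge0}$ and $(B_t)_{t\ge0}$ be positive definite and nondecreasing in Löwner order. Let $\operatorname{Proj}_t$ be the projection onto $\mathcal X$ in the norm $\|X\|_t^2=\operatorname{tr}(X^\top A_tXB_t)$. It is the identity when $\mathcal X=\mathbb R^{m\times n}$. The *usual update* with step sizes $\gamma_t\ge0$ is
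$$X_{t+1}=\operatorname{Proj}_t\big(X_t-\gamma_tA_t^{-1}G_tB_t^{-1}\big).\tag{1}$$
The *anchored update*, with scaling factors $\alpha_t>0$ and $\beta_t=\min(\alpha_{t-1},\alpha_t)$, is
$$X_{t+1}=\operatorname{Proj}_t\Big(\alpha_t^{-1}A_t^{-1}\big(\beta_tA_{t-1}X_tB_{t-1}-\eta G_t\big)B_t^{-1}\Big).\tag{2}$$
It shrinks the iterate in the directions where the preconditioner grows. Its time and memory costs have the same order as those of (1).

**Lemma 1.** *Let $q_t=\operatorname{tr}(G_t^\top A_{t-1}^{-1}G_tB_{t-1}^{-1})$. Update (2) satisfies*
$$\mathcal R_T\le\frac1{2\eta}\Big(\alpha_T\|X^*\|_T^2+\sum_{t=1}^{T-1}(\alpha_t-\alpha_{t+1})_+\|X^*\|_t^2\Big)+\frac\eta2\sum_{t=1}^T\frac{q_t}{\beta_t}.$$

### 3.3 SHAMPOO

SHAMPOO$^{4p}$ is update (1) with $A_t=L_t^p$ and $B_t=R_t^p$. Define
$$S_p=\lambda_1(L_T^p)\operatorname{tr}(R_T^p)+\lambda_1(R_T^p)\operatorname{tr}(L_T^p),$$
$$C_p=\frac{\sqrt{\operatorname{tr}(L_T^{1-2p})\operatorname{tr}(R_T^{1-2p})}}{1-2p}\quad(p<\tfrac12),\qquad C_{1/2}=\sqrt{\operatorname{tr}\log(L_T/\epsilon)\,\operatorname{tr}\log(R_T/\epsilon)}.$$

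**Theorem 2** (Kim and Oh, 2026, Theorems 6, 11 and 12)**.** *For $p=\frac14$ and $\gamma_t=\eta$,*
$$\mathcal R_T\le\frac{D_{\rm op}^2}{2\eta}S_{1/4}+\frac\eta2C_{1/4}.\tag{3}$$
*For every $p\in(0,\frac12]$, an explicit step-size rule tuned with $D_{\rm op}$ gives $\mathcal R_T\le\sqrt6D_{\rm op}\sqrt{S_pC_p}$.*

These results are stated for $\mathcal X=\mathbb R^{m\times n}$. Their proofs start from the mirror descent inequality, which also holds with projection [Duchi et al., 2011, Proposition 3], and use $D_{\rm op}$ only as an upper bound on distances. They therefore hold on the unit operator-norm ball with $2$ in place of $D_{\rm op}$.

#### 3.3.1 The gap to the minimax rate

Suppose $\|G_t\|_F\le1$. Every algorithm has worst-case regret at least $\sqrt{kT/2}$ against the unit ball. This follows from Khintchine's inequality applied to diagonal gradients with independent entries $\pm k^{-1/2}$.

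For $m=n$ and large $T$, Jensen's inequality gives $S_p\le4n^{1-p}T^{2p}$ and $C_p\le2n^{2p}T^{1-2p}\Lambda$. Theorem 2 then gives, on the unit ball,
$$\mathcal R_T=O\big(n^{(1+p)/2}\sqrt{T\Lambda}\big).\tag{4}$$
This exceeds the minimax rate by the factor $n^{p/2}\sqrt\Lambda$.

## 4 Exact regret bound for anchored SHAMPOO

For $u\in[0,s_T]$, let the *water level* $w_L(u)$ be the unique $w\in[0,\lambda_1(L_T^0)]$ such that
$$\sum_i\min\{\lambda_i(L_T^0),w\}=u .$$
Define $w_R(u)$ from $R_T^0$ in the same way. For $p<\frac12$, set
$$N_p=\sum_{i=1}^k\lambda_i(L_T)^p\lambda_i(R_T)^p,\qquad W_p=\int_0^{s_T}\big(w_L(u)w_R(u)\big)^{-p}\,du .$$

> **Algorithm 1** Anchored SHAMPOO
>
> **Require:** $\eta>0$, $\epsilon>0$
>
> **for** $t=1,\dots,T$: observe $G_t$, update $L_t$ and $R_t$, and set
> $$X_{t+1}=\operatorname{Proj}_t\Big(L_t^{-1/4}\big(L_{t-1}^{1/4}X_tR_{t-1}^{1/4}-\eta G_t\big)R_t^{-1/4}\Big).$$

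Without constraints this is the dual-averaging form $X_{t+1}=-\eta L_t^{-1/4}(\sum_{j\le t}G_j)R_t^{-1/4}$. Proofs for this section are in Appendices B, C and F.

**Theorem 3** (Regret of anchored SHAMPOO)**.** *Let $\kappa=\max\{1,\max_t\|G_t\|_{\rm op}/\sqrt\epsilon\}$. For every $X^*\in\mathcal X$, Algorithm 1 satisfies*
$$\mathcal R_T\le\frac{\|X^*\|_{\rm op}^2}{2\eta}N_{1/4}+\frac{\kappa\eta}2W_{1/4}.$$

We have $\kappa=1$ under the usual dual-averaging condition $\|G_t\|_{\rm op}^2\le\epsilon$. For the same gradients, the first term is then at most half the first term of (3), and the second is at most the second term of (3).

**Corollary 4.** *If $\kappa=1$, $\|X^*\|_{\rm op}\le D$ and $\eta=D/\sqrt2$, then*
$$\mathcal R_T\le\sqrt2D\sqrt{\operatorname{tr}(L_T^{1/2})\operatorname{tr}(R_T^{1/2})}.$$

This is the geometric mean of the left and right one-sided bounds. For square matrices it is at most $\sqrt2D\sqrt{n(s_T+n\epsilon)}$, which is the minimax rate. Theorem 3 itself is sharp, including its constants.

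**Proposition 5.** *Let $\mathcal X=\mathbb R^{m\times n}$. Fix $D,\eta>0$ and two nonnegative spectra with the same positive sum, and evaluate $N_{1/4},W_{1/4}$ at these spectra with $\epsilon=0$. There are instances with $\kappa=1$, $\|X^*\|_{\rm op}=D$ and $\epsilon\to0$, along which the spectra of $L_T,R_T$ converge to the given ones and*
$$\liminf\mathcal R_T\ge\frac{D^2}{2\eta}N_{1/4}+\frac\eta2W_{1/4}.$$

At the best $\eta$, Theorem 3 gives $\mathcal B=D\sqrt{N_{1/4}W_{1/4}}$. Theorem 9 attains this without knowing the spectra, up to a factor 2 and a term in $\epsilon$. We compare it with the better one-sided bound,
$$\mathcal B_{\rm one}=\sqrt2D\min\{\operatorname{tr}(L_T^{1/2}),\operatorname{tr}(R_T^{1/2})\}.$$

**Proposition 6.** *Evaluate both expressions at $\epsilon=0$.*

*(i) If the nonzero eigenvalues of $L_T$ are all equal, and likewise those of $R_T$, then $\mathcal B=\mathcal B_{\rm one}$.*

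*(ii) For each integer $K\ge2$, there are gradient sequences with $m=K^2$ and $n=K^5+1$ for which $\mathcal B\le\sqrt6\,\mathcal B_{\rm one}/K$.*

By contrast, Kim and Oh [2026, Proposition 9] show that their SHAMPOO bound is always at least $1.24$ times the one-sided bound.

The quantity $W_p$ comes from the next lemma. It requires no commutativity between rounds.

**Lemma 7** (Two-sided potential)**.** *Let $\varphi:[0,\infty)\to(0,\infty)$ be continuously differentiable and decrease to zero. Then*
$$\sum_{t=1}^T\operatorname{tr}\big(G_t^\top\varphi(L_t^0)\,G_t\,\varphi(R_t^0)\big)\le\int_0^{s_T}\varphi(w_L(u))\,\varphi(w_R(u))\,du .$$

## 5 Logarithm-free regret bound for SHAMPOO²

At $p=\frac12$ the integral defining $W_p$ diverges logarithmically at zero, because every scale of small eigenvalues contributes equally. Damping at the level $s_t/k$ suppresses scales that are small relative to the current trace. A scaling factor that discounts early rounds handles the growth of the trace itself.

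> **Algorithm 2** Anchored SHAMPOO$^{4p}$ with scaling
>
> **Require:** $p\in(0,\frac12]$, $\eta>0$, $\epsilon>0$, and one row of the table below
>
> For $t\ge0$, write $A_t=(L_t^0+\rho_tI)^p$, $B_t=(R_t^0+\rho_tI)^p$ and $\alpha_t=\sqrt{V_t/\nu_t^{1+\theta}}$.
>
> **for** $t=1,\dots,T$: observe $G_t$, set $V_t=V_{t-1}+\nu_t^\theta q_t$ with $q_t$ as in Lemma 1, and apply (2).

| Damping | $\rho_t$ | $\nu_t$ | $\theta$ | $V_0$ |
|---|---|---|---|---|
| fixed | $\epsilon$ | $\sum_{i\le k}\lambda_i(A_t)\lambda_i(B_t)$ | $0$ | $k\epsilon^{1-2p}$ |
| trace | $\epsilon+s_t/k$ | $k(2\rho_t)^{2p}$ | $\frac12$ | $2k^{3/2}\epsilon^{1-p}$ |

With $\rho_T=\epsilon+s_T/k$, define
$$W_{1/2}=\int_0^{s_T}\big[(w_L+\epsilon)(w_L+\rho_T)(w_R+\epsilon)(w_R+\rho_T)\big]^{-1/4}\,du .$$
The next two theorems are proved in Appendix D.

**Theorem 8** (Regret with trace damping)**.** *Suppose $\|G_t\|_{\rm op}^2\le\epsilon$ and $\|X^*\|_{\rm op}\le D$. For every $p\in(0,\frac12]$, Algorithm 2 with trace damping and $\eta=\sqrt2D$ satisfies*
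$$\mathcal R_T\le8D\sqrt{k(s_T+k\epsilon)}.$$
*For $p=\frac12$ it also satisfies*
$$\mathcal R_T\le4D\sqrt{(s_T+k\epsilon)\Big(3W_{1/2}+k\sqrt{2\epsilon/\rho_T}\Big)}.$$
*If $L_T^0$ and $R_T^0$ have rank at most $r$, then $W_{1/2}\le2r\operatorname{arsinh}\sqrt{k/r}$.*

For fixed $k$ and $\epsilon$, the last summand contributes $O(T^{1/4})$ to the regret. Apart from it, the second bound is never more than twice the SHAMPOO² bound of Theorem 2, by Lemma 11. In the worst case, Theorem 8 is smaller by a factor of order $n^{1/4}\sqrt{\log T}$.

For smaller exponents, fixed damping already improves Theorem 2 on every spectrum.

**Theorem 9** (Regret of anchored SHAMPOO$^{4p}$)**.** *Suppose $p<\frac12$, $\|G_t\|_{\rm op}^2\le\epsilon$ and $\|X^*\|_{\rm op}\le D$. Algorithm 2 with fixed damping and $\eta=D$ satisfies*
$$\mathcal R_T\le2D\sqrt{N_p\big(W_p+k\epsilon^{1-2p}\big)}\le2D\sqrt{S_pC_p}.$$

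**Scope of the guarantees.** Our upper bounds concern the anchored update. Unlike Theorem 2, they involve the size of the gradients relative to $\epsilon$. Some such dependence is unavoidable once $D_{\rm op}$ is removed. Indeed, suppose an algorithm on $\mathbb R$ satisfied $\mathcal R_T\le C(1+|x^*|^2)\sqrt{\epsilon+s_T}$ for all $T$ and all sequences. Taking $x^*=0$ and a huge last gradient forces $|x_t|\le C$. A constant gradient then gives linear regret against $x^*=C+1$.

## 6 Lower bound for every step-size rule

A *step-size rule* chooses $\gamma_t\ge0$ in (1) in any way. It may use the horizon, the iterates, all gradients up to and including $G_t$, and randomness. The rule of Kim and Oh and grafting are examples.

**Theorem 10** (Limit of step-size rules)**.** *There is a universal constant $c>0$ with the following property. Let $m=n\ge3$, $p\in(0,\frac12]$, $\epsilon>0$ and $T\ge T_0(n,p,\epsilon)$. Let $\mathcal X$ be the unit operator-norm ball or the whole space. Against SHAMPOO$^{4p}$ with any step-size rule, an adaptive adversary using linear losses with $\|G_t\|_F\le1$ can force*
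$$\mathcal R_T\ge c\,n^{(1+p)/2}\sqrt{T\Lambda}$$
*relative to a fixed comparator of operator norm $\frac12$.*

The proof, in Appendix E, runs two blocks that share the step size. The first block charges the learner for every step it takes. In the second, approaching the comparator requires a large total step size. Whenever the learner gets close, the adversary uses a new coordinate to turn the next steps away from the comparator. It can do this of order $n$ times.

**Tightness.** On the unit ball, the instance has $D_{\rm op}\le\frac32$, and Theorem 10 matches (4) up to a universal constant. The optimal regret of the usual update is therefore $\Theta(n^{(1+p)/2}\sqrt{T\Lambda})$. No step-size rule removes the factor $n^{p/2}$, the factor $(1-2p)^{-1/2}$, or the logarithm at $p=\frac12$. Theorem 8 removes all of them.

**Unscaled SHAMPOO².** Kim and Oh also ask about SHAMPOO² with a constant step size $\eta$. If $\eta$ does not depend on $T$, the regret is linear already for $m=n=1$. Let $4\mid T$ and alternate the gradients $+1,-1$ for $T/2$ rounds, which gives nonnegative regret against every comparator. Choose $x^*\in\{\pm1\}$ at distance at least $1$ from the iterate. Play $\operatorname{sign}(x_t-x^*)$ for $\lfloor\min\{T/2,T/(4\eta)\}\rfloor$ rounds, and zero afterwards. Each of these steps has length at most $2\eta/T$, so each of these rounds costs at least $\frac12$. The iterates stay bounded independently of $T$.

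## 7 Conclusion

**Summary of contributions.** We determined the best worst-case regret that step sizes can give SHAMPOO$^{4p}$ on square matrices. Anchoring and trace damping go past this limit and reach the minimax rate for every $p\le\frac12$. For anchored SHAMPOO we found the exact dependence on the two spectra, which shows that a two-sided guarantee can be polynomially better than both one-sided ones.

**Future directions and limitations.** We do not claim that our bound is below the better one-sided bound on every spectrum. Theorem 10 concerns long horizons and an adaptive adversary. We have not analyzed momentum or exponential averaging, and we have not tested the modified updates in network training.

## References

J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. *COLT*, 2008.

N. Agarwal, R. Anil, E. Hazan, T. Koren, and C. Zhang. Disentangling adaptive gradient methods from learning rates. arXiv:2002.11803, 2020.

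K. An, Y. Liu, R. Pan, Y. Ren, S. Ma, D. Goldfarb, and T. Zhang. ASGO: Adaptive structured gradient optimization. *NeurIPS*, 2025.

R. Anil, V. Gupta, T. Koren, K. Regan, and Y. Singer. Scalable second order optimization for deep learning. arXiv:2002.09018, 2021.

A. Cutkosky. Better full-matrix regret via parameter-free online learning. *NeurIPS*, 2020.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12:2121–2159, 2011.

H. Fang, N. Harvey, V. Portella, and M. Friedlander. Online mirror descent and dual averaging: keeping pace in the dynamic case. arXiv:2006.02585, 2020.

V. Gupta, T. Koren, and Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. arXiv:2203.00444, 2022.

R. Jiang, Z. Mhammedi, M. Mohri, and A. Mokhtari. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232, 2026.

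D. Kim and M. Oh. Sharper regret bounds for Shampoo. *NeurIPS*, 2026.

D. Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.

J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.

D. Morwani, I. Shapira, N. Vyas, E. Malach, S. Kakade, and L. Janson. A new perspective on Shampoo's preconditioner. *ICLR*, 2025.

K. Nam and S. Ahn. FOAM: Frequency and operator error-based adaptive damping method for reducing staleness-oriented error for Shampoo. arXiv:2606.02365, 2026.

Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120:221–259, 2009.

F. Orabona and D. Pál. Scale-free online learning. *Theoretical Computer Science*, 716:50–69, 2018.

M. Streeter and H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.

S. Xie, T. Wang, S. Reddi, S. Kumar, and Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537, 2025.

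S. Yang, Y. Wan, Y. Wang, and L. Zhang. Efficient preconditioned optimization methods with frequent directions. arXiv:2610.16792, 2026.

## A Auxiliary lemmas

We use the following standard facts. For $a\in(0,1]$, the map $M\mapsto M^a$ preserves the Löwner order, $M\mapsto M^{-a}$ reverses it, and $M\mapsto\operatorname{tr}M^a$ is concave. For $A,B\succeq0$, the quantity $\operatorname{tr}(X^\top AXB)$ is monotone in both $A$ and $B$.

The matrix $X^\top AX$ has rank at most $k$, and $\lambda_i(X^\top AX)\le\|X\|_{\rm op}^2\lambda_i(A)$ for $i\le k$. Von Neumann's trace inequality therefore gives
$$\operatorname{tr}(X^\top AXB)\le\|X\|_{\rm op}^2\sum_{i\le k}\lambda_i(A)\lambda_i(B).\tag{5}$$

Substituting $x=w_L(u)$, for which $du=\#\{i:\lambda_i(L_T^0)>x\}\,dx$, gives for measurable $h\ge0$
$$\int_0^{s_T}h(w_L(u))\,du=\sum_i\int_0^{\lambda_i(L_T^0)}h(x)\,dx.\tag{6}$$
The same holds for $R$.

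**Lemma 11.** *For $p\le\frac12$, $W_p\le C_p$. For $p<\frac12$, $N_p\le S_p/2$ and $k\epsilon^{1-2p}\le C_p$. Moreover, $s_T+k\epsilon\le S_{1/2}/2$.*

*Proof.* The first claim follows from Cauchy–Schwarz and (6), with $h(x)=x^{-2p}$ if $p<\frac12$ and $h(x)=1/(x+\epsilon)$ if $p=\frac12$. Each of the two summands of $S_p$ is at least $N_p$. Each trace in $C_p$ is at least $k\epsilon^{1-2p}$. Finally, AM–GM and $\lambda_1(M^{1/2})\operatorname{tr}M^{1/2}\ge\operatorname{tr}M$ give $S_{1/2}\ge2\sqrt{\operatorname{tr}L_T\operatorname{tr}R_T}\ge2(s_T+k\epsilon)$. □

## B Proof of lemmas

*Proof of Lemma 1.* Vectorize, and put $H_t=\alpha_tA_t\otimes B_t$ and $K_t=\beta_tA_{t-1}\otimes B_{t-1}$. Then $K_t\preceq H_t$ and $K_{t+1}\preceq H_t$. Update (2) minimizes over $\mathcal X$ the quadratic
$$F_t(x)=\eta\langle g_t,x\rangle+\tfrac12\|x-x_t\|_{K_t}^2+\tfrac12\|x\|_{H_t-K_t}^2,$$
whose Hessian is $H_t$. Hence $F_t(x^*)\ge F_t(x_{t+1})+\frac12\|x^*-x_{t+1}\|_{H_t}^2$.

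Dropping the last term of $F_t$ and minimizing the rest over all $x$ gives $F_t(x_{t+1})\ge\eta\langle g_t,x_t\rangle-\eta^2q_t/(2\beta_t)$. Therefore
$$2\eta\langle g_t,x_t-x^*\rangle\le\|x^*-x_t\|_{K_t}^2-\|x^*-x_{t+1}\|_{H_t}^2+\|x^*\|_{H_t-K_t}^2+\eta^2q_t/\beta_t .$$
Sum over $t$. Since $x_1=0$, the first two terms total at most $\|x^*\|_{K_1}^2$. The claim follows from
$$K_1+\sum_{t=1}^T(H_t-K_t)=H_T+\sum_{t=1}^{T-1}(\alpha_t-\alpha_{t+1})_+A_t\otimes B_t.\qquad\square$$

*Proof of Lemma 7.* For $a,b>0$, let $\Pi_t^a$ be the spectral projection of $L_t^0$ onto $[0,a)$, and $\Xi_t^b$ that of $R_t^0$ onto $[0,b)$. Define
$$\Phi_a(M)=\sum_i\min\{\lambda_i(M),a\}=\min_{0\preceq\Pi\preceq I}\big[\operatorname{tr}(\Pi M)+a\operatorname{tr}(I-\Pi)\big].$$
At $M=L_t^0$ the minimum is attained by $\Pi_t^a$. Using the same projection at $L_{t-1}^0$ gives
$$\operatorname{tr}(\Pi_t^aG_tG_t^\top)\le\Phi_a(L_t^0)-\Phi_a(L_{t-1}^0).$$
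The same argument applies to $R_t^0$. Bounding either projection by the identity and telescoping, we obtain
$$\sum_t\operatorname{tr}(G_t^\top\Pi_t^aG_t\Xi_t^b)\le\min\{\Phi_a(L_T^0),\Phi_b(R_T^0)\}=\int_0^{s_T}\mathbf 1[w_L(u)<a]\,\mathbf 1[w_R(u)<b]\,du .$$
The equality holds because $\{w_L<a\}$ and $\{w_R<b\}$ are initial intervals of lengths $\Phi_a(L_T^0)$ and $\Phi_b(R_T^0)$.

Multiply by $|\varphi'(a)\varphi'(b)|$ and integrate over $a,b>0$. The lemma follows from $\varphi(x)=\int_0^\infty\mathbf 1[x<a]\,|\varphi'(a)|\,da$. □

## C Proof for the regret bound of anchored SHAMPOO

*Proof of Theorem 3.* Let $p<\frac12$, $A_t=L_t^p$ and $B_t=R_t^p$. Since $G_tG_t^\top\preceq\kappa^2\epsilon I$, every $\xi>0$ satisfies $L_t^0+\xi I\preceq\kappa^2(L_{t-1}+\xi I)$. Thus
$$(L_{t-1}+\xi I)^{-p}\preceq\kappa^{2p}(L_t^0+\xi I)^{-p},$$
and similarly for $R$. Apply Lemma 7 with $\varphi(x)=(x+\xi)^{-p}$ and let $\xi\to0$. This gives
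$$\sum_tq_t\le\kappa^{4p}W_p.\tag{7}$$
Now take $p=\frac14$ and $\alpha_t=1$ in Lemma 1, and use (5) and (7). □

*Proof of Corollary 4.* Cauchy–Schwarz gives $N_{1/4}\le C_{1/4}/2$, and Lemma 11 gives $W_{1/4}\le C_{1/4}$. Substitute these into Theorem 3. □

## D Proofs for SHAMPOO² and SHAMPOO$^{4p}$ with scaling

**Lemma 12.** *If $v_t:=\nu_t^\theta q_t\le V_0$ for all $t$, then Algorithm 2 satisfies*
$$\mathcal R_T\le\Big(\frac{\|X^*\|_{\rm op}^2}{(1-\theta)\eta}+\eta\Big)Z,\qquad Z=\sqrt{V_T\,\nu_T^{1-\theta}}.$$

*Proof.* In both modes $\nu_t$ is nondecreasing, and $\|X^*\|_t^2\le\|X^*\|_{\rm op}^2\nu_t$ by (5). For trace damping this uses the concavity of $(x,y)\mapsto(xy)^p$, which gives
$$\sum_{i\le k}\lambda_i(A_t)\lambda_i(B_t)\le k(s_t/k+\rho_t)^{2p}\le\nu_t .$$

Let $a=(1+\theta)/2$. Since $V_t$ is nondecreasing,
$$(\alpha_t-\alpha_{t+1})_+\nu_t\le\sqrt{V_T}\,\nu_t(\nu_t^{-a}-\nu_{t+1}^{-a})\le\sqrt{V_T}\int_{\nu_t}^{\nu_{t+1}}ax^{-a}\,dx .$$
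These terms sum to at most $aZ/(1-a)$. Adding $\alpha_T\nu_T=Z$ gives $2Z/(1-\theta)$.

For the gradient term, $\beta_t\ge\sqrt{V_{t-1}}\,\nu_t^{-a}$ and $V_{t-1}\ge v_1+\dots+v_t$. Hence, omitting zero terms,
$$\sum_t\frac{q_t}{\beta_t}\le\nu_T^{(1-\theta)/2}\sum_t\frac{v_t}{\sqrt{v_1+\dots+v_t}}\le2Z .$$
Lemma 1 completes the proof. □

*Proof of Theorem 8.* We have $\rho_t-\rho_{t-1}=\|G_t\|_F^2/k\le\epsilon$, so $\rho_t\le2\rho_{t-1}$. From $q_t\le\|G_t\|_F^2\rho_{t-1}^{-2p}$,
$$v_t\le k^{3/2}(2\rho_t)^p\rho_{t-1}^{-2p}(\rho_t-\rho_{t-1}).$$
The right side is at most $4^pk^{3/2}\epsilon^{1-p}\le V_0$, so Lemma 12 gives $\mathcal R_T\le2\sqrt2DZ$.

The right side is also at most $8^pk^{3/2}\rho_t^{-p}(\rho_t-\rho_{t-1})$. Comparing the sum with an integral,
$$V_T\le V_0+4\sqrt2\,k^{3/2}\big(\rho_T^{1-p}-\epsilon^{1-p}\big)\le4\sqrt2\,k^{3/2}\rho_T^{1-p}.$$
Thus $Z^2\le8k^2\rho_T$, which proves the first bound.

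Now let $p=\frac12$. Then
$$Z^2=2k\rho_T\Big(k\sqrt{2\epsilon/\rho_T}+\sum_t\sqrt{\rho_t/\rho_T}\;q_t\Big).$$
Since $A_t^2\preceq A_{t-1}^2+2\epsilon I\preceq3A_{t-1}^2$, and likewise for $B_t$, we have $q_t\le3\operatorname{tr}(G_t^\top A_t^{-1}G_tB_t^{-1})$. For $x\ge0$ the ratio $\rho/(x+\rho)$ is nondecreasing in $\rho$, so
$$(\rho_t/\rho_T)^{1/4}(x+\rho_t)^{-1/2}\le\big[(x+\epsilon)(x+\rho_T)\big]^{-1/4}=:\varphi(x).$$
Lemma 7 with this $\varphi$ bounds the sum by $3W_{1/2}$. This proves the second bound.

Finally, if $L_T^0$ has rank at most $r$, then (6) and Jensen's inequality give
$$\int_0^{s_T}\varphi(w_L)^2\,du\le2\sum_i\operatorname{arsinh}\sqrt{\lambda_i(L_T^0)/\rho_T}\le2r\operatorname{arsinh}\sqrt{k/r},$$
because $s_T/\rho_T\le k$. The same holds for $R$, and Cauchy–Schwarz gives the last claim. □

*Proof of Theorem 9.* Here $v_t=q_t\le\epsilon^{-2p}\|G_t\|_F^2\le V_0$ and $\nu_T=N_p$. By (7), $V_T\le k\epsilon^{1-2p}+W_p$. Apply Lemma 12 and then Lemma 11. □

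## E Proof of the lower bound

*Proof of Theorem 10.* Set
$$d=\lfloor n/3\rfloor,\qquad b=\frac{d^p\Lambda}{3000},\qquad\delta=\sqrt{db/T},\qquad\tau=32(d/T)^p,\qquad J=\lceil\delta T\rceil .$$
We will force $\mathcal R_T\ge\delta T/16=\sqrt{dbT}/16$. This suffices because $d\ge n/5$.

Below, "large $T$" depends only on $n,p,\epsilon$. For large $T$ we have $1\le\Lambda\le\log T$ and $\delta\le\frac18$. Also $\delta=O(\sqrt{\log T/T})$ and $J=O(\sqrt{T\log T})$.

**Step 1: two blocks.** Represent a complex number by
$$[\xi+i\zeta]=\begin{pmatrix}\xi&-\zeta\\\zeta&\xi\end{pmatrix},$$
and $x\in\mathbb C^d$ by the $2\times2d$ matrix $[x]=([x_1]\cdots[x_d])$. Then $\|[x]\|_{\rm op}=\|x\|$ and $\langle[g],[x]\rangle=2\operatorname{Re}g^{\mathsf H}x$.

Let $\mathcal V$ be the space of matrices $\operatorname{diag}([x],yI_d)$ with $y\in\mathbb R$, padded with zeros to size $n\times n$. The adversary plays
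$$G_t=\operatorname{diag}([g_t],\sigma_tc_tI_d),\qquad c_t^2=\frac1{4d}\exp\big(\Lambda(t/T-1)\big),\qquad\sigma_t=\operatorname{sign}(y_t),$$
with $\operatorname{sign}(0)=1$. The comparator has $x^*=e_1/2$ and $y^*=0$.

The iterates stay in $\mathcal V$. For the unprojected step this holds because $[\cdot]$ respects products and adjoints. For the projection, consider the following orthogonal transformations of rows and columns:

- changing the sign of all rows and columns of one block, or of the padding rows or padding columns alone;
- applying the same signed permutation to the rows and columns of the second block;
- conjugating all $2\times2$ entries of the first block by $[i]$.

They preserve the ball and $\|\cdot\|_t$, and their common fixed space is $\mathcal V$. The projection is unique, so it maps $\mathcal V$ into $\mathcal V$. On $\mathcal V$ it separates into projections onto $\{\|x\|\le1\}$ and $\{|y|\le1\}$.

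Put
$$h_t=\epsilon+\sum_{j\le t}\|g_j\|^2,\qquad Q_t=\epsilon I+\sum_{j\le t}g_jg_j^{\mathsf H},\qquad\ell_t=\epsilon+\sum_{j\le t}c_j^2.$$
For either choice of $\mathcal X$, the dynamics satisfy
$$x_{t+1}=x_t-\gamma_th_t^{-p}Q_t^{-p}g_t\quad\text{or}\quad\|x_{t+1}\|=1,\tag{8}$$
$$y_{t+1}=y_t-\gamma_t\sigma_tc_t\ell_t^{-2p}\quad\text{or}\quad|y_{t+1}|=1.\tag{9}$$
Call a coordinate $j\ge2$ *unused* if all gradients so far vanish there. The iterate also vanishes on unused coordinates. Indeed, $Q_t$ does not couple them to the others, and setting them to zero reduces both the norm and the distance minimized by the projection.

**Step 2: the adversary.** Let $\Delta_t=x_t-x^*$ and $v_t=\Delta_t/\|\Delta_t\|$. The regret in round $t$ is
$$2\operatorname{Re}g_t^{\mathsf H}\Delta_t+dc_t|y_t|.$$
Call round $t$ *heavy* if
$$v_t^{\mathsf H}\big(Q_{t-1}+\tfrac14v_tv_t^{\mathsf H}\big)^{-p}v_t\le\tau .$$
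When no transfer is in progress, the adversary uses the first rule that applies.

1. **Spin.** If $t\le T/2$ or the round is not heavy, play $g_t=\frac i2v_t$.
2. **Drain.** If $\|\Delta_t\|\ge\frac14$, play $g_t=\frac12(i+\delta)v_t$.
3. **Transfer.** Take an unused coordinate $j$ and set $a=v_t+e_j/40$. Play $a/2$ repeatedly until $\|\Delta\|\ge\frac12$.

The adversary *halts* if a transfer has lasted $J$ rounds, or if rule 3 applies and no unused coordinate remains. From then on $g_t=0$, while the second block continues.

Before halting, $\frac14\le\|g_t\|^2\le\frac13$. Hence $\|G_t\|_F^2\le\frac23+\frac14<1$.

**Step 3: spin and drain rounds.** Let $\phi_t=\min\{\|\Delta_t\|,\frac12\}$, so that $\phi_1=\frac12$. The second alternative in (8) always gives $\phi_{t+1}=\frac12$. Consider the first alternative, and put
$$z_t=\tfrac12\gamma_th_t^{-p}\,v_t^{\mathsf H}Q_t^{-p}v_t\ge0 .$$

In a spin round, $v_t^{\mathsf H}\Delta_{t+1}=\|\Delta_t\|-iz_t$. Thus $\phi$ does not decrease. The first block contributes zero regret.

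In a drain round, the first block contributes $\delta\|\Delta_t\|\ge\delta/4$. Moreover,
$$\|\Delta_{t+1}\|^2\ge|v_t^{\mathsf H}\Delta_{t+1}|^2=(\|\Delta_t\|-\delta z_t)^2+z_t^2 .$$
The right side is at least $\|\Delta_t\|^2/(1+\delta^2)$, so $\phi_{t+1}=\frac12$ if $\|\Delta_t\|>\frac32$. Otherwise the norm falls by at most $\delta z_t$, and it does not fall when $z_t\ge3\delta$. In all cases,
$$\phi_t-\phi_{t+1}\le\delta\min\{z_t,3\delta\}.\tag{10}$$
Since $3\delta^2<\frac18$, we have $\|\Delta_t\|\ge\frac18$ whenever a rule is selected. In particular, $v_t$ is well defined there.

A drain round is heavy and has $h_t\ge T/8$ and $Q_t\succeq Q_{t-1}+\frac14v_tv_t^{\mathsf H}$. Therefore
$$z_t\le\tfrac12\gamma_t(8/T)^p\tau\le46\,\gamma_td^pT^{-2p}.\tag{11}$$

Each spin round after $T/2$ has $g_t^{\mathsf H}Q_t^{-p}g_t>\tau/4$. On the other hand, concavity gives, for large $T$,
$$\sum_tg_t^{\mathsf H}Q_t^{-p}g_t\le\frac{\operatorname{tr}Q_T^{1-p}}{1-p}\le2d^pT^{1-p}.$$
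So at most $T/4$ rounds after $T/2$ are spin rounds.

**Step 4: transfer rounds.** Suppose a transfer starts in round $t$. Let $s$ be one of its rounds, and put $M=Q_s^{-p}$. Round $t$ is heavy and $Q_{t-1}+\frac14v_tv_t^{\mathsf H}\preceq(1+1/\epsilon)Q_s$, so
$$\|v_t\|_M^2\le(1+1/\epsilon)\tau .$$
By Jensen's inequality,
$$\|e_j\|_M^2\ge(e_j^{\mathsf H}Q_se_j)^{-p}\ge(\epsilon+J)^{-p}.$$
Since $\tau(\epsilon+J)^p\to0$, for large $T$ we have $\|v_t\|_M\le\|e_j\|_M/80$. The triangle and Cauchy–Schwarz inequalities then give
$$a^{\mathsf H}Ma\le\big(\tfrac3{80}\big)^2\|e_j\|_M^2,\qquad\operatorname{Re}e_j^{\mathsf H}Ma\ge\tfrac1{80}\|e_j\|_M^2 .$$
Hence $a^{\mathsf H}Ma\le\frac9{80}\operatorname{Re}e_j^{\mathsf H}Ma$.

The second alternative in (8) would end the transfer. So $\Delta_t-\Delta_s$ is a nonnegative combination of the vectors $Q_{s'}^{-p}a$ with $t\le s'<s$. Using $e_j^{\mathsf H}\Delta_t=0$ and $\|\Delta_s\|<\frac12$,
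$$\operatorname{Re}a^{\mathsf H}(\Delta_t-\Delta_s)\le\tfrac9{80}\operatorname{Re}e_j^{\mathsf H}(\Delta_t-\Delta_s)\le\tfrac9{160}<\tfrac1{16}.$$
Since $a^{\mathsf H}\Delta_t=\|\Delta_t\|\ge\frac18$, the first block contributes regret $\operatorname{Re}a^{\mathsf H}\Delta_s\ge\frac1{16}$ in round $s$.

Both blocks therefore contribute nonnegative regret in every round of the game.

**Step 5: the cost of steps.** By (9), $|y_t|+|y_{t+1}|\ge\min\{1,\gamma_tc_t\ell_t^{-2p}\}$. As $c_t$ is increasing,
$$\mathcal R_T\ge\sum_{t\le T}dc_t|y_t|\ge\frac d2\sum_{t<T}\min\{c_t,\gamma_tc_t^2\ell_t^{-2p}\}.\tag{12}$$

Let $t>T/2$. Then $c_t^2\ge T^{-1/2}/(4d)$, so for large $T$ we have both $dc_t/2\ge3b\delta$ and $\epsilon\le c_t^2T/\Lambda$. Summing the geometric series gives
$$\ell_t\le\epsilon+\frac{c_t^2}{1-\exp(-\Lambda/T)}\le\frac{3c_t^2T}{\Lambda}.$$
Because $(1-2p)\Lambda\le1$, we have $c_t^{2(1-2p)}\ge(4d)^{2p-1}\exp(-1)$ and $\Lambda^{2p}\ge\Lambda\exp(-1)$. Hence
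$$dc_t^2\ell_t^{-2p}\ge d\,c_t^{2(1-2p)}\Big(\frac\Lambda{3T}\Big)^{2p}\ge\frac{d^{2p}\Lambda}{30\,T^{2p}}.$$
In a drain round, (11) now gives $\frac d2\gamma_tc_t^2\ell_t^{-2p}\ge bz_t$. Combining this with (10) and (12),
$$\mathcal R_T\ge b\sum_{\text{drain }t<T}\min\{z_t,3\delta\}\ge\frac b\delta\sum_{\text{drain }t<T}(\phi_t-\phi_{t+1})_+ .\tag{13}$$

**Step 6: conclusion.** There are three cases.

- A transfer lasts $J$ rounds. Then $\mathcal R_T\ge J/16\ge\delta T/16$.
- The adversary halts for lack of an unused coordinate. Then rule 3 was reached $d$ times. Before each of them, $\phi$ fell from $\frac12$ to below $\frac14$ through spin and drain rounds only. By (13), $\mathcal R_T\ge db/(4\delta)=\delta T/4$.
- The adversary never halts. By Step 3, at least $T/4$ rounds are drain or transfer rounds. Each costs at least $\delta/4$, so $\mathcal R_T\ge\delta T/16$.

The argument holds for every realization of the step sizes, so it covers randomized rules. □

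## F Proof of propositions regarding sharpness and bound comparisons

*Proof of Proposition 5.* Let $(\ell_i)$ and $(r_{i'})$ be the spectra in decreasing order, with sum $s$ and water levels $w_L,w_R$. For an integer $J$, put $\epsilon=s/J$ and
$$a_{ij}=\min\{\ell_i,w_L(j\epsilon)\}-\min\{\ell_i,w_L((j-1)\epsilon)\}.$$
Define $b_{i'j}$ from $(r_{i'})$ in the same way. Then $\sum_ia_{ij}=\sum_{i'}b_{i'j}=\epsilon$.

Use linear losses. In stage $j=1,\dots,J$, for each pair $(i,i')$, play $G$ and then $-G$, where
$$G=\sqrt{a_{ij}b_{i'j}/(2\epsilon)}\;e_ie_{i'}^\top .$$
These gradients satisfy $\|G\|_{\rm op}^2\le\epsilon$. The accumulators stay diagonal. During stage $j$ their eigenvalues are at most $w_L(j\epsilon)$ and $w_R(j\epsilon)$, and they end at $L^0=\operatorname{diag}(\ell)$ and $R^0=\operatorname{diag}(r)$.

Each pair starts at the iterate $0$ and contributes regret $\eta\operatorname{tr}(G^\top L_t^{-1/4}GR_t^{-1/4})$ against every comparator, where $t$ is its first round. Stage $j$ therefore contributes at least
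$$\frac{\eta\epsilon}2\big[(w_L(j\epsilon)+\epsilon)(w_R(j\epsilon)+\epsilon)\big]^{-1/4}.$$
By Fatou's lemma, the sum over $j$ has limit inferior at least $\frac\eta2W_{1/4}$ as $J\to\infty$.

Let $X^*$ have diagonal entries $D$ and zeros elsewhere. Put $Y=L^{1/4}X^*R^{1/4}$, with the current damped accumulators $L,R$. Play $-Y/(\eta J')$ for $J'$ more rounds. As $J'\to\infty$ with $J$ fixed, $\kappa$ is eventually $1$ and the accumulators change by $O(1/J')$. The iterate in the $i$th added round is $\frac{i-1}{J'}X^*+o(1)$, uniformly in $i$. The added regret thus tends to
$$\frac{\langle Y,X^*\rangle}{2\eta}\ge\frac{D^2}{2\eta}N_{1/4}.$$
Choosing $J'$ large enough for each $J$ completes the proof. □

*Proof of Proposition 6.* Both bounds have the same homogeneity, so take $s_T=1$.

*(i)* If the ranks are $r_L$ and $r_R$, then $w_L(u)=u/r_L$ and $w_R(u)=u/r_R$. Hence
$$N_{1/4}=\min(r_L,r_R)(r_Lr_R)^{-1/4},\qquad W_{1/4}=2(r_Lr_R)^{1/4},$$
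and $\mathcal B=D\sqrt{2\min(r_L,r_R)}=\mathcal B_{\rm one}$.

*(ii)* The preceding proof realizes any two spectra with equal sums. Take $L_T^0=K^{-2}I$. Let $R_T^0$ have one eigenvalue $1-K^{-3}$ and $K^5$ eigenvalues $K^{-8}$. Both square roots have trace at least $K$, so $\mathcal B_{\rm one}\ge\sqrt2DK$. Also,
$$N_{1/4}\le K^{-1/2}(1+K^2\cdot K^{-2})=2K^{-1/2}.$$
For all $u$ we have $w_L(u)=u/K^2$ and $w_R(u)\ge u/(2K^5)$. For $u\ge2K^{-3}$ we also have $w_R(u)\ge u-K^{-3}\ge u/2$. Splitting the integral at $2K^{-3}$ gives
$$W_{1/4}\le2^{1/4}K^{1/2}\big(2\sqrt2K^{-1/4}+2\big)\le6K^{1/2}.$$
Thus $\mathcal B\le\sqrt{12}\,D\le\sqrt6\,\mathcal B_{\rm one}/K$. □
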